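# Optimal Zero-Crossing Time Bounds for the Homogeneous Super-Twisting Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under super-twisting control, the sliding variable may change sign many times. Gutiérrez-Oribio and Stefanou recently gave lower bounds on the rise time, return time and total duration of an excursion between two sign changes, in terms of its amplitude. This paper determines the best possible lower and upper bounds on all three times. The setting is the scalar homogeneous algorithm of any degree in $[-1,0]$, with arbitrary positive gains, a measurable input coefficient between two positive bounds, and a perturbation of bounded rate. The results hold whenever such excursions exist, which is characterized by an explicit condition. The optimal bounds are obtained from a scalar differential equation with at most one switch, and they are elementary for the classical algorithm. The earlier rise and duration bounds are always strictly improved. So is the return bound, except for the classical algorithm in a strongly damped regime, where it is shown to be optimal. The improvement factor is unbounded over the family. For the classical algorithm under an explicit contraction condition, the bound on the number of excursions of amplitude at least $\varepsilon$ in a fixed time window drops from order $\varepsilon^{-1/2}$ to order $\ln(1/\varepsilon)$, and the new count is optimal up to an additive constant.

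**Keywords:** Sliding mode control | Super-twisting algorithm | Zero-crossing estimates | Time-optimal control | Robust control

## 1 Introduction

The super-twisting algorithm (STA) rejects Lipschitz matched perturbations in plants of relative degree one by means of a continuous input [1]. It is a basic example of homogeneous second-order sliding-mode design [2], and it is one end of a homogeneous family whose other end is the linear proportional–integral (PI) controller. Its convergence has been studied with majorant curves [3], Lyapunov functions [4,5] and explicit trajectory representations [6]. A necessary and sufficient stability criterion is given in [7].

These works concern the approach to the sliding manifold, while chattering analyses such as [8] concern oscillations caused by parasitic dynamics. The spacing of the sign changes in the ideal loop was studied by Gutiérrez-Oribio and Stefanou [9], whose paper is the closest earlier work. Their main theorem bounds from below the time in which the sliding variable can rise from zero to a given amplitude and return. Its proof estimates the nonlinear terms by their extreme values over the excursion. The resulting formulas are simple, but they leave the true minimal times undetermined.

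Finding these times is a time-optimal control problem in which the uncertainties act as controls. Optimal estimates of the distance between zeros are classical for linear equations with bounded coefficients [10], and time-optimal control has been studied for smooth Liénard systems with an additive input [11]. The present problem has both an additive and a multiplicative input. The amplitude also imposes a state constraint, and the vector field is in general not Lipschitz on the target.

This work solves the problem under the assumptions of [9], for all parameters for which excursions between sign changes exist. Theorem 1 gives the optimal lower bounds and the extremal uncertainties. For the continuous members of the family, the fastest return may require the *smallest* input coefficient first and the largest one afterwards. Theorem 2 gives the optimal upper bounds, which may be infinite. The corollaries give closed forms in two cases, a comparison with [9], and improved counting estimates.

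Section 2 describes the closed loop, and Section 3 contains the results and their proofs. Section 4 evaluates the bounds on two examples. Sections 5 and 6 discuss the results and conclude.

## 2 Problem setting

The plant and the controller are
$$\dot\sigma=a(t)\,(u+\phi(t)),\qquad u=-k_1\lceil\sigma\rfloor^\alpha+\nu,\qquad \dot\nu=-k_2\lceil\sigma\rfloor^\beta,$$
where $\lceil\sigma\rfloor^\gamma=|\sigma|^\gamma\operatorname{sgn}\sigma$ and $k_1,k_2>0$. For the degree $\ell\in[-1,0]$, the exponents are $\alpha=1/(1-\ell)\in[\frac12,1]$ and $\beta=2\alpha-1$. With $z=\nu+\phi$ and $d=\dot\phi$, the closed loop is
$$\dot\sigma=a(t)\bigl(z-k_1\lceil\sigma\rfloor^\alpha\bigr),\qquad \dot z=-k_2\lceil\sigma\rfloor^\beta+d(t).\tag{1}$$
The functions $a$ and $d$ are measurable, with $0<a_m\le a\le a_M$ and $|d|\le\delta$. For the classical STA, $\ell=-1$, Filippov solutions are used [12].

A *solution* means a solution of (1) for some such $a,d$ and some initial state. A bound is *optimal* if it equals the infimum or supremum over all solutions. Stability is not assumed. For $x\ge0$, with $x^0=1$, write
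$$f(x)=k_1x^\alpha,\qquad M(x)=k_2x^\beta+\delta,\qquad m(x)=k_2x^\beta-\delta .$$

## 3 Main results

**Definition 1 (Zero-crossing interval [9]).** A zero crossing is a zero of $\sigma$ such that $\sigma$ is strictly positive on an adjacent open interval on one side and strictly negative on one on the other side. An interval $[t_i,t_{i+1}]$ between two zero crossings is a zero-crossing interval if $\sigma$ has a constant sign $q_i=\pm1$ in its interior. Its amplitude is $A=\max_{[t_i,t_{i+1}]}|\sigma|$, and $t_i^A$ denotes any time at which this maximum is attained.

The main theorem of [9] states that
$$t_i^A-t_i\ge\tau_r,\qquad t_{i+1}-t_i^A\ge\max\{\tau,\tau_a\},\qquad t_{i+1}-t_i\ge\Theta:=\tau_r+\max\{\tau,\tau_a\},\tag{2}$$
where
$$\tau=\frac{f(A)}{M(A)},\qquad \tau_a=\sqrt{\frac{2A}{a_MM(A)}},\qquad \tau_r=\sqrt{\tau^2+\tau_a^2}-\tau .$$

The two halves of an excursion are treated together by measuring time from the peak. The sign $\eta=+1$ denotes a return and $\eta=-1$ a rise.

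**Definition 2 (Half-excursion).** A half-excursion of type $\eta$, amplitude $A>0$ and duration $T$ is an absolutely continuous pair $(x,v)$ on $[0,T]$ satisfying, almost everywhere,
$$\dot x=-ay,\qquad \dot v=h,\qquad y:=v+\eta f(x),\qquad a_m\le a\le a_M,\qquad m(x)\le h\le M(x),\tag{3}$$
with $x(0)=A$, $y(0)=0$, $x(T)=0$, and $0<x\le A$ on $[0,T)$. It is called *crossing* if $y(T)>0$, or if $\eta=+1$ and $m(0)<0$.

Since $y$ is continuous and $a\ge a_m$, one has $y=0$ whenever $x=A$, and $y(T)\ge0$. Monotonicity of $x$ is not assumed. For the same reason, $z-k_1\lceil\sigma\rfloor^\alpha$ vanishes at $t_i^A$, as noted in [9]. Hence
$$x(t)=q_i\sigma(t_i^A+\eta t),\qquad v(t)=-\eta q_iz(t_i^A+\eta t)$$
is a half-excursion, with $h=k_2x^\beta-q_id$. The same construction applies between any two consecutive zeros of $\sigma$.

Let $H\in\{M,m\}$ with $H(A)>0$, and let $b:(0,A]\to[a_m,a_M]$ be a left-continuous step function. Apply $a=b(x)$ and $h=H(x)$ in (3), starting from $(x,y)=(A,0)$. While $y>0$, the orbit is the graph of a function $Y$, called a *profile*, with
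$$Y'=\eta f'-\frac{H}{bY},\qquad Y(A)=0.\tag{4}$$
The profile *stalls* if it tends to zero at a level in $(0,A)$. This is possible only where $H\le0$, because $\dot y=H$ when $y=0$. A profile is bounded, since $|Y'|\le f'+\text{const}$ where $Y\ge1$. Also, $Y-\eta f$ is piecewise monotone, so $Y$ extends continuously to the left end of its domain. Its *travel time* is
$$\int_0^A\frac{dx}{b(x)Y(x)}\in(0,\infty],$$
and is defined to be infinite if the profile stalls.

**Definition 3 (Fast and slow profiles).** Fix $\eta$ and $A$.

- For $s\in[0,A]$, the fast profile $Y_s$ has $H=M$, with $b=a_m$ on $(s,A]$ and $b=a_M$ on $(0,s]$. Its travel time is $J_\eta(s)$.
- If $m(A)>0$, let $x_\delta=\inf\{x>0:m(x)>0\}$. For $s\in[x_\delta,A]$, the slow profile $Z_s$ has $H=m$, with $b=a_M$ on $(s,A]$ and $b=a_m$ on $(0,s]$. Its travel time is $\bar J_\eta(s)$.

Along any half-excursion, a profile that does not stall satisfies
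$$\frac{d}{dt}\bigl(y-Y(x)\bigr)=h-H\,\frac{ay}{bY}\tag{5}$$
almost everywhere on $\{0<x<A\}$. This identity gives majorant curves of the kind used in [3].

**Lemma 1 (Comparison).**

1. $Y_s$ is nonincreasing in $s$ and depends continuously on $s$ in $C[0,A]$. On $[x_\delta,A]$, $Z_s$ is nondecreasing in $s$ and depends continuously on $s$ in $C[x_\delta,A]$.
2. Every half-excursion satisfies $y\le Y_0(x)$.
3. Suppose that $m(A)>0$ and that no slow profile stalls. Then every half-excursion satisfies $y\ge Z_{x_\delta}(x)$, and $y>0$ on $(0,T)$. If $y\ge Z_s(x)$ at the level $x_\delta$, the same holds at all lower levels.

*Proof.* (1) Let $Y,\tilde Y$ be profiles with the same $H$ and with $b\le\tilde b$, restricted to the interval where $H>0$. Their difference $D=Y-\tilde Y$ satisfies $D(A)=0$ and
$$-D'=H\Bigl(\frac1{bY}-\frac1{\tilde b\tilde Y}\Bigr).$$
The right side is positive where $D<0$, so $D\ge0$. It follows that $-D'\le0$ where $b=\tilde b$. Elsewhere, $-D'\le H/(a_m\hat Y)$, where $\hat Y$ is the profile with $b\equiv a_M$. This majorant equals $-(a_M/a_m)(\hat Y-\eta f)'$ and is therefore integrable. Its integral between two switching levels bounds $D$, which proves continuity.

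(2) The function $y-Y_0(x)$ vanishes whenever $x=A$. By (5), its derivative is nonpositive where the function is positive.

(3) Let $e=y-Z_s(x)$, which also vanishes whenever $x=A$. Where $0<x\le x_\delta$, (5) gives
$$\dot e\ge|m|\Bigl(\frac{ay}{a_mZ_s}-1\Bigr)\ge\frac{a|m|}{a_mZ_s}\,e,$$
with a coefficient bounded on compact subsets of $[0,T)$. If $s=x_\delta$, then (5) also gives $\dot e\ge0$ where $x>x_\delta$ and $e<0$. Gronwall's inequality yields both comparisons. In particular, $x$ is nonincreasing. It cannot remain at $A$, since this would require $h=0<m(A)$. Thus $y\ge Z_{x_\delta}(x)>0$ on $(0,T)$. ∎

For $\zeta>-1$, define
$$\psi(\zeta)=\int_0^\infty\frac{dp}{1+2\zeta p+p^2},\qquad E(\zeta)=e^{\zeta\psi(\zeta)},$$
and put $E(\zeta)=0$ for $\zeta\le-1$. The integral equals $\arccos\zeta/\sqrt{1-\zeta^2}$ for $|\zeta|<1$, equals $1$ for $\zeta=1$, and equals $\operatorname{arcosh}\zeta/\sqrt{\zeta^2-1}$ for $\zeta>1$. The next lemma uses the linearizing change of variables known for the STA from [5,6].

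**Lemma 2 (Homogeneous profiles).** If $b$ is constant and $H=\kappa x^\beta$ with $\kappa>0$, the solution of (4) satisfies
$$Y(0)=c_\eta(b,\kappa)A^\alpha,\qquad c_\eta(b,\kappa):=\sqrt{\frac{\kappa}{\alpha b}}\;E\bigl(-\eta\zeta(b,\kappa)\bigr),\qquad \zeta(b,\kappa):=k_1\sqrt{\frac{\alpha b}{4\kappa}} .$$

*Proof.* Put $X=x^\alpha$ and $d\theta=\sqrt{\alpha b\kappa}\,x^{\alpha-1}dt$. Then $X_\theta=-\sqrt{\alpha b/\kappa}\,y$ and
$$X_{\theta\theta}+2\eta\zeta X_\theta+X=0,\tag{6}$$
with $X(0)=A^\alpha$ and $X_\theta(0)=0$. If $\eta\zeta\ge1$, then $X$ stays positive and $(X,X_\theta)\to0$, so $Y(0)=0$.

Otherwise, $p=-X_\theta/X$ satisfies $p_\theta=1-2\eta\zeta p+p^2$, so the first zero of $X$ is at $\theta=\psi(-\eta\zeta)$. The quantity $e^{2\eta\zeta\theta}(X_\theta^2+2\eta\zeta XX_\theta+X^2)$ is constant. Hence $|X_\theta|=A^\alpha E(-\eta\zeta)$ at that zero. ∎

**Proposition 1 (Existence of zero-crossing intervals).** Some solution has a zero-crossing interval if and only if
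$$m(0)<0\qquad\text{or}\qquad \alpha a_mk_1^2<4(k_2+\delta).\tag{C}$$
Under (C), every amplitude occurs, and the following statements hold.

1. Any crossing rise and crossing return of equal amplitude are the two halves of a zero-crossing interval of some solution.
2. From any state of (3) with $0<x\le A$ and $y\ge0$, the inputs $a=a_m$, $h=M(x)$ bring $x$ monotonically to zero in finite time, and the crossing condition holds at the end.
3. If $\beta>0$ and $\eta=+1$, then $Y_0(0)>0$.

*Proof.* Note that $m(0)\ge0$ implies $\beta\delta=0$, and hence $M=(k_2+\delta)x^\beta$.

Suppose that (C) fails and that a zero-crossing interval exists, with $q_i=1$ by symmetry. Lemmas 1(2) and 2 give $z(t_{i+1})=0$. Just after $t_{i+1}$, one has $\sigma<0$ and $\dot z\ge m(|\sigma|)\ge0$. Then $z\ge0$ and $\dot\sigma>0$ there, a contradiction.

Now assume (C). Existence at every amplitude follows from (1) and (2).

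(1) Join the two halves at the peak, with $q_i=1$ and $d=k_2x^\beta-h$. Continue locally beyond both ends by Peano solutions of
$$\dot\sigma=a_m\bigl(z-k_1\lceil\sigma\rfloor^\alpha\bigr),\qquad \dot z=m(|\sigma|).$$
At the left end $z>0$, so $\sigma<0$ just before it. Just after the right end, the crossing condition gives $z<0$. There $\dot\sigma<0$ whenever $\sigma\ge0$, which forces $\sigma<0$. Both extensions therefore solve the closed loop with $d=-\delta$, and both ends are zero crossings. Linear growth allows continuation to all later times.

(2) As for profiles, the orbit is a bounded positive graph with a limit at $x=0$. If this limit is positive, the time is finite. For a rise, $v$ is positive and increasing, so the limit is positive. For a return with $m(0)<0$, the time is finite because $v$ is bounded and $\dot v\ge\delta>0$. For a return with $m(0)\ge0$, condition (C) makes (6) oscillatory, so $X$ reaches zero with nonzero derivative.

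(3) For $\delta=0$, use Lemma 2. Let $\delta>0$ and suppose that $Y_0(0)=0$. By (4),
$$f(x)-Y_0(x)=\int_0^x\frac{M}{a_mY_0}\,d\xi .$$
Thus $Y_0\le f$, and then $f(x)\ge\delta x/(a_mf(x))$. This fails for small $x$ because $2\alpha>1$. ∎

The switching level of the fastest half-excursion can now be defined. For $0<x<A$, let
$$K_s(x)=\int_0^x\frac{M}{a_MY_s^2}\,d\xi,\qquad F_s(x)=M(x)\int_0^x\frac{M'}{M^2}\bigl(e^{K_s}-1\bigr)\,d\xi,$$
where infinite values are allowed. Set
$$s^*=\begin{cases}A,&\text{if }\eta=-1\text{ or }\beta=0,\\[2pt] \sup\{s\in(0,A):F_s(s)<1\},&\text{if }\eta=+1\text{ and }\beta>0.\end{cases}\tag{7}$$
The return of the classical STA with $a_Mk_1^2\ge8(k_2+\delta)$ will be called the *degenerate case*.

**Lemma 3 (Switching level and multiplier).** Assume (C) and exclude the degenerate case. Then $s^*>0$, and $Y=Y_{s^*}$ satisfies $Y(0)>0$. There is a continuous, piecewise $C^1$ function $r:(0,A)\to(0,\infty)$ with $r(0^+)=0$ such that $P:=1-rM$ satisfies
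$$P>0,\quad r'=\frac{P}{a_MY^2}\qquad\text{on }(0,s^*),\tag{8}$$
$$P=0,\quad YM'\le f'M\qquad\text{on }(s^*,A).\tag{9}$$

*Proof.* *Step 1: the switching level.* If $\eta=-1$ or $\beta=0$, Lemma 2 gives $Y(0)>0$ for $\beta=0$, and $Y(0)\ge f(A)$ holds for every rise because $v$ increases. Let now $\eta=+1$ and $\beta>0$. By Lemma 1(1), $F_s(x)$ is nondecreasing in $s$. It is also nondecreasing in $x$, and strictly increasing in $x$ where it is finite.

If $Y_s(0)=0$, then (4) gives $Y_s\le f$. Hence $M/Y_s^2\ge k_2/(k_1^2x)$ and $F_s\equiv\infty$.

If $Y_{s_0}(0)>0$ and $s_0<x_0<A$, the profiles $Y_s$ with $s$ near $s_0$ have a common positive lower bound on $[0,x_0]$. There $K_s(x)\le CxM(x)$. Since $xM'\le M$, the integrand defining $F_s$ is uniformly bounded. By dominated convergence, $s\mapsto F_s(s)$ is finite and continuous at $s_0$, with value zero if $s_0=0$. Proposition 1(3) therefore gives $s^*>0$.

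For $x<s<s^*$ one has $F_s(x)<1$, so monotone convergence gives $F_{s^*}(x)\le1$. Consequently $Y(0)>0$, and strict monotonicity gives $F_{s^*}<1$ on $(0,s^*)$. If $s^*<A$, continuity gives $F_{s^*}(s^*)=1$.

*Step 2: the multiplier.* In all cases, put $K=K_{s^*}$ and define
$$r(x)=e^{-K(x)}\int_0^x\frac{e^{K}}{a_MY^2}\,d\xi\quad\text{on }(0,s^*),\qquad r=\frac1M\quad\text{on }[s^*,A).$$
Then $r>0$, $r(0^+)=0$, and the differential equation in (8) holds. Write the integrand as $(e^K-1)'/M$ and integrate by parts. The boundary term at zero vanishes because $K=O(xM)$. This gives
$$P=e^{-K}(1-F_{s^*})\quad\text{on }(0,s^*).$$
Hence $r$ is continuous. Moreover, $P>0$ on $(0,s^*)$ for every return, since $F_{s^*}\equiv0$ when $\beta=0$.

*Step 3: a homogeneity identity.* Put $V=Y-\eta f$. On $(0,s^*)$, let $p=P/(a_MY)$ and $Q=xp-\alpha Vr$. From (4) and the equation for $r$,
$$a_MYV'=-M,\qquad a_MYr'=a_Mp,\qquad a_MYp'=-M'r-\eta a_Mf'p .$$
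Using $xf'=\alpha f$, $xM'=\beta(M-\delta)$ and $\alpha-\beta=1-\alpha$, one obtains
$$a_MYQ'=(1-\alpha)P+(\alpha M-xM')r=1-\alpha+\beta\delta r\ge0.\tag{10}$$
Since $Q(0^+)=0$, it follows that $xp\ge\alpha Vr$.

For a rise, $V>0$, so $P>0$. For a return with $s^*<A$, the equality $p(s^*)=0$ gives $V(s^*)\le0$. As $V$ decreases in $x$, one has $Y\le f$ on $[s^*,A]$. There, $YM'\le\beta fM/x\le f'M$. ∎

**Theorem 1 (Optimal zero-crossing time lower bounds).** Let $\ell\in[-1,0]$, assume (C), and fix $A>0$. With $s^*$ given by (7), the numbers
$$T_\eta(A):=J_\eta(s^*)=\min_{0\le s\le A}J_\eta(s)$$
are finite. Every zero-crossing interval of amplitude $A$ satisfies
$$t_i^A-t_i\ge T_-(A),\qquad t_{i+1}-t_i^A\ge T_+(A),\qquad t_{i+1}-t_i\ge\Theta^*(A):=T_-(A)+T_+(A).\tag{11}$$
All three bounds are optimal.

Outside the degenerate case, a single solution attains all three. Equality in the rise or return bound then requires that, almost everywhere on that half,
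$$d=-q_i\delta,\qquad a=a_m\ \text{ where }|\sigma|>s^*,\qquad a=a_M\ \text{ where }|\sigma|<s^*.$$

*Proof.* The lower bound is proved with a verification function in the sense of Krotov [13]. Let $Y=Y_{s^*}$, with coefficient $b$, and take $r,P$ from Lemma 3. In the degenerate case take $r\equiv1/M$ and $P\equiv0$, so that the differential equation in (8) still holds. Define
$$W(x,y)=\int_0^x\frac{d\xi}{bY}+r(x)\bigl(Y(x)-\hat y\bigr),$$
where $\hat y=y$ for a rise and $\hat y=\max\{y,0\}$ for a return. The integral up to $A$ is finite. Indeed, either $Y(0)>0$, or, in the degenerate case, the bounded function $v$ increases along the profile at the constant rate $M$.

Take any half-excursion, and let $t_0$ be the last time at which $x=A$. Along it, $W$ is locally absolutely continuous on $(t_0,T)$. The claim is that $\dot W\ge-1$ almost everywhere.

At almost every time with $y=0$, both $\dot x$ and $\dot y$ vanish, so $\dot W=0$. Times with $y\ne0$ and $x=s^*$ are isolated and may be ignored. Where $\hat y=y\ne0$, (5) gives
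$$1+\dot W=r(M-h)+P\Bigl(1-\frac{ay}{bY}\Bigr)+ar'y\,(y-Y).$$
For $x<s^*$, substituting (8) and completing the square yields
$$1+\dot W=r(M-h)+P\Bigl[1-\frac a{a_M}+\frac a{a_M}\Bigl(1-\frac yY\Bigr)^2\Bigr]\ge0.\tag{12}$$
The region $x>s^*$ occurs only for returns. There $Y=Y_0$, and $0<y\le Y$ by Lemma 1(2). Hence
$$1+\dot W=r(M-h)+\frac{aM'}{M^2}\,y\,(Y-y)\ge0.\tag{13}$$
It remains to consider a return with $y<0$. By (4),
$$\dot W=a|y|\Bigl(\frac{P}{bY}+r'Y+rf'\Bigr).$$
For $x<s^*$, each term in parentheses is nonnegative. For $x>s^*$, their sum is $(f'M-YM')/M^2$, which is nonnegative by (9). Thus $\dot W\ge0$, and the claim follows.

As $t\downarrow t_0$, $W\to J_\eta(s^*)$, because $r\le1/M$ is bounded near $A$. As $t\uparrow T$, $W$ tends to $0$, or to $-y(T)/M\le0$ in the degenerate case. Integration gives
$$T\ge T-t_0\ge J_\eta(s^*).$$
This proves (11). It also proves the formula with the minimum, since every fast profile of finite travel time is a half-excursion.

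Outside the degenerate case, both minimizing profiles are crossing, and Proposition 1(1) joins them into an interval attaining (11). In the degenerate case, $J_+(s)=(f(A)+Y_s(0))/M$ and $Y_A(0)=0$. If $m(0)<0$, then $Y_A$ is crossing. Otherwise $Y_0(0)>0$ by (C) and Lemma 2. By Lemma 1(1), $Y_s(0)$ then takes arbitrarily small positive values. Joining these returns to the fastest rise proves optimality.

Finally, suppose that $T=J_\eta(s^*)$ outside the degenerate case. Then $t_0=0$ and $\dot W=-1$ almost everywhere, so (12) or (13) holds with equality at almost every time. Thus $h=M$, which means $d=-q_i\delta$. Equation (12) forces $a=a_M$ below $s^*$. Above $s^*$, (13) forces $y=Y(x)$, and then (5) gives $a=a_m$. ∎

**Remark 1 (The switch is needed).** Let $\ell>-1$, $\delta=0$ and $\alpha a_mk_1^2<4k_2\le\alpha a_Mk_1^2$. For the return, Lemma 2 gives $Y_A(0)=0$, so Lemma 3 gives $0<s^*<A$. No constant coefficient attains the bound. A small coefficient keeps $|\sigma|$ large at first, which drives the integral state faster toward its change of sign.

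**Theorem 2 (Optimal zero-crossing time upper bounds).** Let $\ell\in[-1,0]$, assume (C), and fix $A>0$. Put
$$\bar T_\eta(A)=\sup_{x_\delta\le s\le A}\bar J_\eta(s)\quad\text{if }m(A)>0,\qquad \bar T_\eta(A)=\infty\quad\text{otherwise}.$$
Over all zero-crossing intervals of amplitude $A$ and their peak times, the suprema of the rise time, return time and duration are $\bar T_-(A)$, $\bar T_+(A)$ and $\bar T_-(A)+\bar T_+(A)$, respectively.

*Proof.* For the upper bound, assume $\bar T_\eta(A)<\infty$, so that $m(A)>0$ and no slow profile stalls. By Lemma 1(3), any half-excursion can be parametrized by $x$. Let $s$ be the largest level for which $Z_s\le y$ on $[x_\delta,A]$; it exists by Lemma 1. The same lemma gives $D:=y-Z_s\ge0$ on $[0,A]$.

Put $\omega=1/(ay)$ and $\Omega=1/(bZ_s)$. Their integrals over $(0,A)$ are $T$ and $\bar J_\eta(s)$, and
$$D'=m\Omega-h\omega\le m(\Omega-\omega).\tag{14}$$
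On $(0,s)$ one has $b=a_m$, so $\omega\le\Omega$. This settles the case $s=A$.

If $s<A$, then $D(x_1)=0$ for some $x_1\in[x_\delta,s]$. Otherwise $s$ could be increased, by Lemma 1(1) and because $Z_{s'}=Z_s$ on $[s',A]$ for $s'>s$. For $x\in(x_1,A)$, divide (14) by $m$ and integrate by parts, which is a form of Miele's argument [14]:
$$\int_x^A(\Omega-\omega)\,d\xi\ge-\frac{D(x)}{m(x)}+\int_x^A\frac{Dm'}{m^2}\,d\xi\ge-\frac{D(x)}{m(x)}.$$
Equation (14) also gives $D(x)\le m(x)\int_{x_1}^x\Omega\,d\xi$. Hence $\int_x^A\omega\le\int_{x_1}^A\Omega$. Letting $x\downarrow x_1$ and using $\omega\le\Omega$ on $(0,x_1)$ gives $T\le\bar J_\eta(s)$.

For optimality, fix a finite $t_1<\bar T_\eta(A)$. There is a motion of (3) on $[0,t_1]$ from $(x,y)=(A,0)$ with $0<x\le A$ and $y\ge0$. If $m(A)\le0$, remain at the peak with $h=0$. Otherwise, follow a slow profile with $\bar J_\eta(s)>t_1$. If a stalling point is reached before $t_1$, remain there with $h=0$, which is admissible because $m\le0$ at that point. Proposition 1(2) completes this motion to a crossing half-excursion of duration greater than $t_1$. By Proposition 1(1), the two halves can be chosen independently. ∎

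**Corollary 1 (Classical STA).** Let $\ell=-1$ and assume (C). Define
$$G_\eta(b,\kappa)=\frac{\eta k_1}{\kappa}+\sqrt{\frac2{b\kappa}}\;E\Bigl(-\eta k_1\sqrt{\frac{b}{8\kappa}}\Bigr).$$
Then $T_\eta(A)=G_\eta(a_M,k_2+\delta)\sqrt A$. If $\delta<k_2$, then $\bar T_\eta(A)=G_\eta(a_m,k_2-\delta)\sqrt A$, and otherwise $\bar T_\eta(A)=\infty$.

In particular, if $k_1\sqrt{a_M/(8(k_2+\delta))}=\cos\vartheta$ with $0<\vartheta<\pi/2$, then
$$T_-=\tau_a\,e^{\vartheta\cot\vartheta}-\tau,\qquad T_+=\tau+\tau_a\,e^{-(\pi-\vartheta)\cot\vartheta}.$$

*Proof.* When $H\equiv\kappa$, one has $\dot v=\kappa$, so the travel time of a profile is $(Y(0)+\eta f(A))/\kappa$. By Lemma 1(1), both extreme values correspond to $s=A$. Lemma 2 evaluates them. ∎

**Corollary 2 (Unperturbed PI controller).** Let $\ell=0$, $\delta=0$ and $a_mk_1^2<4k_2$. With $\zeta_m=\zeta(a_m,k_2)$ and $\zeta_M=\zeta(a_M,k_2)$,
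$$T_-=\frac{\psi(\zeta_M)}{\sqrt{a_Mk_2}},\qquad T_+=T_-+\frac{2\arcsin\zeta_m}{\sqrt{a_mk_2(1-\zeta_m^2)}}.$$

*Proof.* Equation (10) gives $Q\equiv0$, so $V$ has the sign of $P$ on $(0,s^*)$. For the return, $V(A)=-f(A)<0$. Hence $s^*<A$ and $V(s^*)=0$. The ratio $\chi=v/x$ satisfies $\dot\chi=k_2+a\chi(\chi+k_1)$. It runs from $-k_1$ to $0$ with $a=a_m$, and then from $0$ to $\infty$ with $a=a_M$. On the rise, $\chi=y/x$ satisfies the same equation and runs from $0$ to $\infty$ with $a=a_M$. Integration gives the formulas. ∎

**Corollary 3 (Comparison with the earlier bounds).** Assume (C). For every $\ell\in[-1,0]$ and $A>0$,
$$T_->\tau_r,\qquad \Theta^*>\Theta,\qquad T_+\ge\tau+\tau_aE\Bigl(-\frac{\tau}{2\tau_a}\Bigr).\tag{15}$$
Moreover, $T_+>\max\{\tau,\tau_a\}$, except in the degenerate case, where $T_+=\tau\ge2\tau_a$. The ratio $\Theta^*/\Theta$ is unbounded over the parameters satisfying (C).

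*Proof.* On the fastest rise, $0<y<f(A)+M(A)t$ for $0<t<T_-$. Thus $A<a_M\bigl(f(A)T_-+M(A)T_-^2/2\bigr)$, which is equivalent to $T_->\tau_r$. On the fastest return, $0<y<M(A)t$ for $0<t<T_+$, which gives $T_+>\tau_a$. Also $M(A)T_+\ge f(A)+Y(0)$, so $T_+>\tau$ whenever $Y(0)>0$. Corollary 1 covers the degenerate case. Adding the two halves gives $\Theta^*>\Theta$.

For the last inequality in (15), compare any return with the motion $(\tilde x,\tilde v)$ of (3) obtained by replacing $f$ with $\tilde f(x)=f(A)\sqrt{x/A}$ and taking $a=a_M$, $h=M(A)$. By the calculation in Corollary 1, its duration is the stated expression. While both motions are defined, $v\le\tilde v$ and $\tilde y\ge0$, and $f\le\tilde f$ on $[0,A]$. Wherever $x<\tilde x$, it follows that $y\le\tilde y$ and $\dot x\ge\dot{\tilde x}$. Hence $x\ge\tilde x$, and $x$ cannot reach zero first.

Finally, let $k_1\uparrow2\sqrt{k_2/a_m}$ in Corollary 2. Then $T_+\to\infty$ while $\Theta$ stays bounded. ∎

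Let $N_\varepsilon$ denote the number of zero-crossing intervals of amplitude at least $\varepsilon>0$ contained in a time window of length $L$.

**Corollary 4 (Optimal threshold certificate).** Assume (C). Once $|\sigma|$ first reaches $\varepsilon$ in a zero-crossing interval, the next crossing takes at least the time $T_+(\varepsilon)$. This bound is optimal. Moreover, $N_\varepsilon\le\lfloor L/\Theta^*(\varepsilon)\rfloor$.

*Proof.* For $0<\lambda\le1$, the scaling
$$(\sigma,z,t,d)\mapsto(\lambda\sigma,\lambda^\alpha z,\lambda^{1-\alpha}t,\lambda^\beta d)$$
maps solutions to solutions. By Theorem 1, $T_\eta(\lambda A)\le\lambda^{1-\alpha}T_\eta(A)$, so $T_\eta$ is nondecreasing. Both bounds follow, since the threshold is reached no later than the peak and distinct intervals have disjoint interiors. The intervals constructed in Theorem 1 with $A=\varepsilon$ prove optimality. ∎

The fastest excursions cannot in general follow one another. Taking this into account changes the order of the count.

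**Corollary 5 (Number of excursions of the classical STA).** Let $\ell=-1$ and $\delta<k_2$, and assume (C). With $c_\eta$ from Lemma 2, put
$$\rho=\frac{c_+(a_m,k_2+\delta)}{c_-(a_M,k_2-\delta)}>0.$$
If $\rho<1$, then
$$N_\varepsilon\le\frac{\ln\bigl(1+(\rho^{-1}-1)L/\Theta^*(\varepsilon)\bigr)}{\ln(1/\rho)}.\tag{16}$$
This bound is attained up to an additive constant independent of $L$ and $\varepsilon$. If $\rho\ge1$, the largest possible $N_\varepsilon$ has exact order $L/\sqrt\varepsilon$ as $L/\sqrt\varepsilon\to\infty$.

*Proof.* Let $t'<t''$ be consecutive zeros of $\sigma$, with amplitude $B>0$ between them. Lemmas 1 and 2 give
$$|z(t')|\ge c_-(a_M,k_2-\delta)\sqrt B,\qquad |z(t'')|\le c_+(a_m,k_2+\delta)\sqrt B.\tag{17}$$
An interior zero of $\sigma$ at which $z\ne0$ is a zero crossing.

Let $I_0$ be the last counted interval, and let $t_a$ be the start of the first. If $I_j$ starts after $t_a$, then (17) shows that it is immediately preceded by a zero-crossing interval $I_{j+1}$, which starts no earlier than $t_a$. Their amplitudes satisfy $\sqrt{B_j}\le\rho\sqrt{B_{j+1}}$. By Corollary 1, $|I_j|\ge\rho^{-j}\Theta^*(\varepsilon)$. For $\rho<1$, the chain therefore reaches $t_a$ after finitely many steps, and it contains every counted interval. Hence
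$$L\ge\Theta^*(\varepsilon)\sum_{j=0}^{N_\varepsilon-1}\rho^{-j},$$
which is (16).

Conversely, concatenate rises $Z_0$ and returns $Y_0$ with alternating signs, matching $z$ at the crossings. Equality holds in (17), and an excursion of amplitude $B$ lasts $C\sqrt B$ for a constant $C$. Take the last amplitude equal to $\varepsilon$. This achieves the integer part of the right side of (16) with $C\sqrt\varepsilon$ in place of $\Theta^*(\varepsilon)$. The loss is at most $1+\ln(C/\Theta^*(1))/\ln(1/\rho)$.

If $\rho\ge1$, keep the same returns and move the constant rise inputs $(b,\kappa)$ along the segment from $(a_M,k_2-\delta)$ to $(a_m,k_2+\delta)$. The ratio of the final to the initial value of $|z|$ varies continuously from $\rho$ to $E(-\zeta)/E(\zeta)<1$, where $\zeta=\zeta(a_m,k_2+\delta)$. It therefore equals one for some choice. This gives periodic solutions of any amplitude $\varepsilon$, with half-period proportional to $\sqrt\varepsilon$. Corollary 4 gives the matching upper bound. ∎

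## 4 Numerical illustration

The values below are evaluations of the closed formulas. No new simulation is reported.

The first example is the classical STA of [9], with $k_1=1.5$, $k_2=1.1$, $\delta=1$, $a_m=0.9$ and $a_M=1.1$. All bounds are multiples of $\sqrt A$, with the following coefficients.

| Time | Lower bound (2) | Optimal lower bound | Optimal upper bound |
|---|---|---|---|
| Rise | 0.459 | 0.803 | 2.945 |
| Return | 0.930 | 1.125 | 15.000 |
| Complete interval | 1.389 | 1.929 | 17.945 |

The lower bounds increase by the factors $1.75$, $1.21$ and $1.39$. The smallest ratios of simulated times to (2) reported in [9] are $1.91$, $1.40$ and $1.57$, in the same order, which is consistent with Theorem 1.

For these parameters $\rho\approx0.603$. On the window $L\approx6.4056$ used in [9], the counting estimates compare as follows.

| $\varepsilon$ | $10^{-8}$ | $10^{-7}$ | $10^{-6}$ | $10^{-5}$ | $10^{-4}$ |
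|---|---|---|---|---|---|
| Bound in [9] | 46109 | 14580 | 4610 | 1458 | 461 |
| Bound (16) | 19 | 17 | 15 | 12 | 10 |
| Count observed in [9] | 4 | 3 | 3 | 3 | 2 |

The second example shows the effect of the switch. Take $\ell=0$, $\delta=0$, $k_1=k_2=a_m=1$ and $a_M=3$. The return bound in (2) equals $1$, whereas Corollary 2 gives $T_+=\pi/\sqrt3\approx1.814$. A constant coefficient can be written as $a=4\cos^2\vartheta$ with $\pi/6\le\vartheta\le\pi/3$. By (6), its return time is $(\pi-\vartheta)/\sin2\vartheta\ge2\pi/3\approx2.094$. Minimizing over constant coefficients alone would therefore give an invalid bound.

## 5 Discussion

Theorems 1 and 2 use only the amplitude, the degree, the gains and the numbers $a_m,a_M,\delta$. No estimate based on these data can be better. Among them, only $a_m$ is absent from (2), and Corollary 2 shows that the optimal return bound does depend on it. The optimal rise bound, all three lower bounds for the classical STA, and the explicit estimate (15) do not require its value.

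Reaching-time estimates [4,5,6] measure the whole transient from an initial state, whereas the present bounds concern one excursion and also apply to unstable loops. The ratio $\rho$ comes from the worst-case trajectory reasoning familiar from stability analysis [3,7]. Here it is combined with the minimal excursion time to give a count that does not depend on the initial state. For $\ell>-1$, the outer majorant $Y_0$ need not be the fastest profile, and neither need the inner fast profile $Y_A$. This is why Lemma 3 and the verification function are required.

The results have some limitations. Outside Corollaries 1 and 2, no elementary formula for the optimal times is claimed. The lower bounds then require integrating (4) and, for the return, a monotone scalar search in (7). The upper bounds require a supremum over one parameter. Optimality refers to measurable coefficients, and a bound on $\dot a$ could lead to different constants. The general count in Corollary 4 is not claimed to be optimal.

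## 6 Conclusion

The infimum and supremum of the rise time, return time and duration of an excursion of given amplitude were determined for the scalar homogeneous STA with $\ell\in[-1,0]$, whenever zero-crossing intervals exist. They are computed from profiles with an extreme perturbation rate and at most one switch of the input coefficient. For the classical STA the bounds are elementary, and when $\delta<k_2$ and $\rho<1$ the worst-case number of excursions above a threshold is logarithmic. The exact minimal time for several consecutive excursions is not determined here.
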